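# Converting between Bregman and metric resolvents: sharp deterministic complexity in $L_p$ and consequences for split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A maximal monotone operator on a Banach space has a Bregman resolvent and a metric resolvent, and methods for split variational inclusions use both. We study how many evaluations of one are needed to compute the other within $\varepsilon$, for deterministic methods and bounded data. In $L_p[0,1]$, $p>2$, with the duality mapping $J_p$, a metric resolvent costs $\Theta(\varepsilon^{-(p-2)})$ Bregman resolvents, and a Bregman resolvent costs $\Theta(\varepsilon^{-(p-2)(3p-2)/(4(p-1))})$ metric resolvents. We also find both exponents for $1<p<2$. In every $p$-uniformly convex smooth space, $O(\varepsilon^{-(p^2-1)})$ Bregman resolvents suffice, and this exponent is best possible for the class. The lower bounds already hold for projections onto cones. The choice of resolvent also changes the complexity of split feasibility problems: each choice is polynomially better than the other for some pair of spaces. Finally, a recent inertial shrinking projection algorithm that identifies the two resolvents can fail in every range space of dimension at least two, unless that space is Hilbert and $p=2$.

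**Keywords:** Bregman resolvent, metric resolvent, split inclusion problem, inertial algorithm, oracle complexity, Banach spaces

**MSC 2020:** 47H05, 47J25, 65J15, 65Y20, 90C25

## 1 Introduction

Consider real Banach spaces $E_1,E_2$, a bounded linear operator $A:E_1\to E_2$ and maximal monotone operators $B_i:E_i\to2^{E_i^*}$. The split variational inclusion problem (SVIP) asks for $x\in E_1$ with
$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).\tag{1}$$
When $B_1=N_C$ and $B_2=N_Q$ are normal cones of closed convex sets, this is the split feasibility problem [1].

Let $J=J_p$ be the gradient of $\frac1p\|\cdot\|^p$. Algorithms access an operator $B$ through one of two mappings.

- (i) The *Bregman resolvent* $y=\operatorname{Res}^{\lambda B}x$ is defined by $Jx-Jy\in\lambda By$.
- (ii) The *metric resolvent* $y=\operatorname{Met}^{\lambda B}x$ is defined by $J(x-y)\in\lambda By$.

For $B=N_C$ they are the Bregman projection $\Pi_C$ and the metric projection $P_C$. They coincide in Hilbert space with $p=2$, the setting in which Byrne *et al.* [2] studied (1). In Banach spaces, Schöpfer *et al.* [3] used one projection of each kind:
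$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\mu_nA^*J(I-P_Q)Ax_n\big).$$
Ngwepe *et al.* [4] added a fixed point constraint $x=Tx$ to (1). For $p$-uniformly convex smooth spaces with Bregman distance $\Delta_p$, they proposed
$$\begin{cases}
w_n=J^{-1}(Jx_n+\theta_n(Jx_n-Jx_{n-1})),\\
y_n=\operatorname{Res}^{\lambda B_1}J^{-1}\big(Jw_n-\mu_nA^*J(I-\operatorname{Res}^{\lambda B_2})Aw_n\big),\\
z_n=J^{-1}\big(\beta_nJw_n+(1-\beta_n)(\delta_nJy_n+(1-\delta_n)JTy_n)\big),\\
C_{n+1}=\{w\in C_n:\Delta_p(w,z_n)\le\Delta_p(w,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{2}$$
Their analysis uses the inequality [4, (23)]
$$\langle J(x-y),y-z\rangle\ge0\qquad(z\in B^{-1}0)\tag{3}$$
with $y=\operatorname{Res}^{\lambda B}x$. Monotonicity, however, gives (3) for $y=\operatorname{Met}^{\lambda B}x$. The algorithm is given one resolvent and needs the other. This raises a basic question: can a user who has one resolvent compute the other, and at what cost?

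The two resolvents and their duality have been studied extensively [5–9]. That duality relates the metric resolvent of $B$ to the Bregman resolvent of $B^{-1}$, so it does not answer the question. The closest complexity results that we know concern other models. Guzmán and Nemirovski [10] count gradients of an unknown objective. Woodworth and Srebro [11] count Euclidean proximal steps. Adil *et al.* [12] solve regression problems in one $\ell_p$ norm with oracles for another, at a cost depending on the dimension. To our knowledge, the conversion cost has not been determined before.

Our contributions are the following. All complexity statements concern deterministic methods and bounded data (Definition 2.2).

- (i) In $L_p[0,1]$, $p\ne2$, conversion with accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-\nu})$ calls, with $\nu$ given below (Corollary 5.6).

| | $1<p<2$ | $2<p<\infty$ |
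|---|---|---|
| metric from Bregman | $\dfrac{4-p^2}{2p}$ | $p-2$ |
| Bregman from metric | $\dfrac{2(2-p)}{p}$ | $\dfrac{(p-2)(3p-2)}{4(p-1)}$ |

- (ii) For computing the metric resolvent, the optimal exponent over all $p$-uniformly convex, $s$-uniformly smooth spaces ($s<p$) is $(p^2-s^2)/(ps-p+s)$. Over all $p$-uniformly convex smooth spaces it is $p^2-1$ (Corollary 5.6).
- (iii) Let $p>2$. Split feasibility from a Hilbert space to $L_p[0,1]$ takes $O(\varepsilon^{-1})$ metric projections onto $Q$, but $\Theta(\varepsilon^{-2p/(p+2)})$ Bregman projections. From $L_{p/(p-1)}[0,1]$ to a Hilbert space, the comparison for projections onto $C$ is reversed (Theorem 5.7).
- (iv) If $\dim E_2\ge2$, scheme (2) can discard the only solution in its first step, unless $E_2$ is Hilbert and $p=2$ (Theorem 3.1).

Section 2 fixes the model. Section 3 proves (iv) and introduces the conversion algorithm, whose cost is bounded in Section 4. Section 5 constructs worst-case examples and proves (i)–(iii). Sections 6 and 7 discuss the scope of the results.

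## 2 Preliminaries

Throughout, $1<p<\infty$, and $q$ and $s'$ are the exponents conjugate to $p$ and $s$. All spaces are real, reflexive, smooth and strictly convex. Then $J:E\to E^*$ is an odd, $(p-1)$-homogeneous, strictly monotone bijection. Its inverse is the duality mapping of $E^*$ with exponent $q$. Both resolvents of a maximal monotone operator are single-valued and everywhere defined [13].

We write $\lesssim$ and $\asymp$ for estimates up to constants that depend only on the spaces, the exponents and any bounds fixed in the statement.

For a convex Gâteaux differentiable function $\phi$, put
$$D_\phi(y,w)=\phi(y)-\phi(w)-\langle\nabla\phi(w),y-w\rangle .$$
The choice $\phi=\frac1p\|\cdot\|^p$ gives $\Delta_p$, which satisfies $\Delta_p(y,w)=\Delta_q(Jw,Jy)$ and
$$\langle Jw-Jz,z-y\rangle=\Delta_p(y,w)-\Delta_p(y,z)-\Delta_p(z,w).\tag{4}$$
If $\Delta_p(y,w)$ and one of its arguments are bounded, then so is the other argument.

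Let $1\le s\le2\le r$ and $s\le p\le r$. We call $E$ an *$(r,s)$-space* if it is $r$-uniformly convex and $s$-uniformly smooth. The second condition is void when $s=1$. The next lemma is the integrated form of the Xu–Roach inequalities, and its case $s=1$ is elementary.

**Lemma 2.1.** [14] *Let $s\le p\le r$. If $E$ is $r$-uniformly convex, then*
$$\Delta_p(y+d,y)\gtrsim(\|y\|+\|d\|)^{p-r}\|d\|^r.$$
*If $E$ is $s$-uniformly smooth, or if $s=1$, then*
$$\Delta_p(y+d,y)\lesssim(\|y\|+\|d\|)^{p-s}\|d\|^s.$$

The space $L_p$ is an $(r,s)$-space with $r=\max(p,2)$ and $s=\min(p,2)$. For $a>0$, write $[u]^a=|u|^a\operatorname{sgn}u$. The scalar estimate
$$|[u+d]^a-[u]^a|\asymp(|u|+|d|)^{a-1}|d|\tag{5}$$
gives, in $L_p$,
$$\Delta_p(z+d,z)\asymp\int(|z|+|d|)^{p-2}d^2\asymp\big\|[z+d]^{p/2}-[z]^{p/2}\big\|_2^2.\tag{6}$$

**Definition 2.2.** Let $\mathcal B(E)$ consist of the maximal monotone operators whose graph meets the product of the unit balls of $E$ and $E^*$. A *method* receives $x$ with $\|x\|\le1$ and calls a resolvent of an unknown $B\in\mathcal B(E)$. Each query point, each parameter $\lambda>0$ and the output may depend in any deterministic way on $x$ and the earlier answers. The following are the least numbers of calls that guarantee norm error at most $\varepsilon$ for all such $x$ and $B$:

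- $\mathcal N_{\rm met}(E,\varepsilon)$, for computing $\operatorname{Met}^Bx$ from Bregman resolvents;
- $\mathcal N_{\rm dir}(E,\varepsilon)$, for computing the direction $J(x-\operatorname{Met}^Bx)$ from Bregman resolvents;
- $\mathcal N_{\rm res}(E,\varepsilon)$, for computing $\operatorname{Res}^Bx$ from metric resolvents.

Estimates for these numbers are understood as $\varepsilon\to0$.

**Lemma 2.3.** *If $E^*$ carries the exponent $q$, then $\mathcal N_{\rm res}(E,\varepsilon)=\mathcal N_{\rm dir}(E^*,\varepsilon)$.*

**Proof.** We use the known Moreau-type decomposition [7–9]. Put $\mu=\lambda^{1-q}$, $y=\operatorname{Met}^{\lambda B}x$ and $g=J(x-y)/\lambda$. Then $y\in B^{-1}g$ and $J^{-1}g+\mu y=\mu x$. Therefore
$$J(x-\operatorname{Met}^{\lambda B}x)=\lambda\operatorname{Res}^{\mu B^{-1}}(Jx/\lambda).$$
So one metric call for $B$ is equivalent to one Bregman call for $B^{-1}$. Taking $\lambda=1$ and exchanging $B$ with $B^{-1}$ gives
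$$\operatorname{Res}^Bx=J^{-1}\big(Jx-\operatorname{Met}^{B^{-1}}Jx\big),\tag{7}$$
so the targets agree too. Finally, inversion maps $\mathcal B(E)$ onto $\mathcal B(E^*)$. $\square$

**Lemma 2.4.** *Let $E$ be an $(r,s)$-space, $B\in\mathcal B(E)$ and $\|x\|\le1$. Put $y^*=\operatorname{Met}^Bx$ and $F(y)=\Delta_p(y-x,y^*-x)$. Then $\|y^*\|\lesssim1$. If $F(y)\le\delta\le1$, then*
$$\|y-y^*\|\lesssim\delta^{1/r},\qquad\Delta_p(y^*,y)\lesssim\delta^{s/r},$$
*and, when $s>1$, also $\|J(x-y)-J(x-y^*)\|\lesssim\delta^{1/s'}$.*

**Proof.** Put $u=x-y^*$, and take $z^*\in Bz$ with $\|z\|,\|z^*\|\le1$. The inequality $\langle Ju-z^*,x-z-u\rangle\ge0$ gives $\|u\|^p\le2\|u\|^{p-1}+\|u\|+2$. Thus $y^*$ is bounded, and hence so is $y$. Lemma 2.1 gives the first two estimates. The third follows from Lemma 2.1 in the $s'$-uniformly convex space $E^*$, because $F(y)=\Delta_q(J(y^*-x),J(y-x))$. $\square$

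## 3 Main results

We first show that the two resolvents cannot be interchanged in (2).

**Theorem 3.1.** *Let $p\ge2$ and $\dim E_2\ge2$. Suppose that $p\ne2$ or that $E_2$ is not a Hilbert space. Then there are an SVIP with $E_1=\ell_p^2$, $T=I$ and a unique solution, and initial points for (2), such that $C_2$ does not contain the solution. This holds for every $\theta_1$, every $\mu_1>0$ and all $\beta_1,\delta_1\in(0,1)$. In particular, the iterates cannot converge to the solution.*

**Proof.** Suppose that $J(u-y)$ and $Ju-Jy$ are proportional for all distinct $u,y\in E_2$. Let $u,y$ be linearly independent. Then so are $Ju,Jy$, and $J(u+y)=c(Ju+Jy)$ for some $c$. Applying the supposition to the pair $(u+y,y)$ shows that $cJu+(c-1)Jy$ is proportional to $Ju$. Hence $c=1$, so $J$ is additive on independent pairs. It follows that
$$2^{p-1}Ju+Jy=J(2u+y)=Ju+J(u+y)=2Ju+Jy.$$
Thus $p=2$ and $J$ is linear. Then $\|u\|^2=\langle Ju,u\rangle$ obeys the parallelogram law, contrary to the hypothesis.

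We may therefore choose $u,y$ such that $J(u-y)$ and $Ju-Jy$ are independent. Let
$$Q=\{z:\langle Ju-Jy,z-y\rangle=0\}.$$
Then $u\notin Q$ and $\Pi_Qu=y$. The functional $J(u-y)$ is not constant on $Q$, so some $z\in Q$ satisfies $\langle J(u-y),z-u\rangle>0$. Define
$$A(a,b)=au+b(z-u),\qquad B_1=N_{\{a=1\}},\qquad B_2=N_Q.$$
The only solution is $(1,1)$.

Take $C_1=E_1$ and $x_0=x_1=(1,0)$. Then $w_1=(1,0)$, and $y_1$ has first coordinate $1$ and negative second coordinate. Hence $z_1=(1,b)$ with $b<0$, and
$$\Delta_p((1,1),z_1)=\tfrac1p+\tfrac1q|b|^p+|b|^{p-1}>\tfrac1p=\Delta_p((1,1),w_1).$$
So $(1,1)$ lies outside the closed set $C_2$, which contains all later iterates. $\square$

We now turn to conversion. Let $B$ be maximal monotone and let $\phi$ be convex and Gâteaux differentiable. Suppose that
$$-\nabla\phi(y^*)\in By^*,\qquad\text{and put }F=D_\phi(\cdot,y^*).$$
For $\phi=\frac1p\|\cdot-x\|^p$, these are the point $y^*$ and the function $F$ of Lemma 2.4.

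**Algorithm 3.2.** Choose $a>0$, $N\ge1$ and $y_0=z_0\in E$. Put $S_k=ak^2$, $a_k=S_k-S_{k-1}$ and $t_k=a_k/S_k$. For $k=1,\dots,N$, choose a convex Gâteaux differentiable function $\phi_k\le\phi_{k-1}$, where $\phi_0=\phi$, and compute
$$\begin{cases}
w_k=(1-t_k)y_{k-1}+t_kz_{k-1},\\
z_k=\operatorname{Res}^{a_kB}J^{-1}\big(Jz_{k-1}-a_k\nabla\phi_k(w_k)\big),\\
y_k=(1-t_k)y_{k-1}+t_kz_k.
\end{cases}$$

Note that $1/k\le t_k\le\min(1,2/k)$ and $y_k-w_k=t_k(z_k-z_{k-1})$.

This is the inertial scheme of Auslender and Teboulle [15], with a Bregman forward–backward step [16] in place of the projection. The treatment of Hölder smoothness and the restarts below follow ideas of Nemirovskii and Nesterov [17].

**Lemma 3.3.** *Put $\mathcal E_j=S_jD_{\phi_j}(y_j,w_j)-\Delta_p(z_j,z_{j-1})$. For $k\le N$,*
$$S_kF(y_k)+\Delta_p(y^*,z_k)\le\Delta_p(y^*,z_0)+S_k(\phi-\phi_k)(y_k)+\sum_{j=1}^k\mathcal E_j.$$

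**Proof.** Let $F_k=F-(\phi-\phi_k)$. This function is convex, with gradient $\nabla\phi_k-\nabla\phi(y^*)$. Also $F_k\le F_{k-1}$ and $F_k(y^*)\le0$. Monotonicity of $B$ between $z_k$ and $y^*$, followed by (4), gives
$$a_k\langle\nabla F_k(w_k),z_k-y^*\rangle\le\Delta_p(y^*,z_{k-1})-\Delta_p(y^*,z_k)-\Delta_p(z_k,z_{k-1}).$$
Let $\ell$ be the affine tangent of $F_k$ at $w_k$. Since $S_ky_k=S_{k-1}y_{k-1}+a_kz_k$,
$$S_kF_k(y_k)=S_{k-1}\ell(y_{k-1})+a_k\ell(y^*)+a_k\langle\nabla F_k(w_k),z_k-y^*\rangle+S_kD_{\phi_k}(y_k,w_k).$$
Here $\ell(y_{k-1})\le F_{k-1}(y_{k-1})$ and $\ell(y^*)\le0$. Hence $S_kF_k(y_k)+\Delta_p(y^*,z_k)$ increases by at most $\mathcal E_k$ at step $k$. Summing proves the claim. $\square$

**Lemma 3.4.** *Let $E$ be $r$-uniformly convex, $1\le s\le2$ and $s\le p\le r$. Fix $K,L>0$. Suppose that $\|y^*\|\le K$, that $\Delta_p(y^*,z_0)\le\rho$ with $0<\rho\le K$, and that*
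$$D_\phi(w+d,w)\le L(1+\|w\|+\|d\|)^{p-s}\|d\|^s\qquad(w,d\in E).$$
*Take $\phi_k=\phi$ and $a=c_0(\rho/N)^{1-s/r}N^{s-2}$, where $c_0>0$ is a sufficiently small constant. Then*
$$F(y_N)\lesssim\rho^{s/r}N^{-s\kappa},\qquad\kappa=1+\frac1r-\frac1s.$$

**Proof.** Put $\eta=c_0(\rho/N)^{1-s/r}$, so that $S_kt_k^s\le4\eta$ for $k\le N$. We prove by induction that $\mathcal E_k\le\rho/N$.

Assume this for all earlier indices. Lemma 3.3 gives $\Delta_p(y^*,z_j)\le2\rho$ for $j<k$. These points and their convex combination $w_k$ therefore lie in a ball whose radius depends only on $K$ and $p$. Put $d=z_k-z_{k-1}$ and $u=\|d\|/(1+\|d\|)$. The hypothesis and Lemma 2.1 give
$$\mathcal E_k\le(1+\|d\|)^p(L_1\eta u^s-cu^r),$$
where $L_1,c>0$ do not depend on $c_0$.

If $r=s$, this is nonpositive for small $c_0$. If $r>s$, it is positive only when
$$u<(L_1c_0/c)^{1/(r-s)}(\rho/N)^{1/r}.$$
For small $c_0$ this forces $u\le\min\{1/2,(\rho/N)^{1/r}\}$, and then $\mathcal E_k\le2^pL_1c_0\rho/N\le\rho/N$.

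The induction is complete. Lemma 3.3 now yields $F(y_N)\le2\rho/S_N=2\rho/(\eta N^s)$. $\square$

For $L_p$ with $p<2$ we also need a pointwise bound on the whole trajectory.

**Lemma 3.5.** *Let $y^*,z_0,\dots,z_k\in L_p$. Suppose that $\Delta_p(y^*,z_j)\le\rho$ for all $j$ and $\sum_{j=1}^k\Delta_p(z_j,z_{j-1})\le\rho$. Then*
$$\Big\|\max_{0\le j\le k}|z_j|\Big\|^p\le2\|y^*\|^p+O\big(\sqrt{k+1}\,\rho\big).$$

**Proof.** Put $g_j=[z_j]^{p/2}-[y^*]^{p/2}$. By (6), $\|g_j\|_2^2\lesssim\rho$ and $\sum_j\|g_j-g_{j-1}\|_2^2\lesssim\rho$. Pointwise,
$$\max_jg_j^2\le g_0^2+\sum_{j=1}^k|g_j-g_{j-1}|(|g_j|+|g_{j-1}|).$$
By the Cauchy–Schwarz inequality, the integral of the right side is $O(\sqrt{k+1}\,\rho)$. It remains to note that $|z_j|^p\le2|y^*|^p+2g_j^2$. $\square$

## 4 Complexity of Algorithm 3.2

The conversion exponents are all expressed through
$$\gamma(r,s,\sigma)=\frac{r/s-s/r}{1+r-r/\sigma}.$$

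**Theorem 4.1.** *Let $E$ be an $(r,s)$-space with $s<r$, and put $\gamma=\gamma(r,s,s)$. Then*
$$\mathcal N_{\rm met}(E,\varepsilon)\lesssim\varepsilon^{-r\gamma},\qquad\text{and, if }s>1,\qquad\mathcal N_{\rm dir}(E,\varepsilon)\lesssim\varepsilon^{-s'\gamma}.\tag{8}$$
*If instead $r=s=p=2$, both numbers are $O(\log(1/\varepsilon))$.*

**Proof.** Take $\phi=\frac1p\|\cdot-x\|^p$. Lemmas 2.1 and 2.4 show that Lemma 3.4 applies. Starting from $z_0=0$, we reach $F\le\delta_0$ in a bounded number of calls, for any fixed $\delta_0>0$.

Suppose that $F(z_0)\le2\delta\le1$. By Lemma 2.4 we may restart with $\rho\asymp\delta^{s/r}$, and then
$$F(y_N)\lesssim\delta^{s^2/r^2}N^{-s\kappa}.$$
Since $(1-s^2/r^2)/(s\kappa)=\gamma$, we obtain $F(y_N)\le\delta$ with $N\lesssim\delta^{-\gamma}$.

Repeated halving therefore reaches $F(y)\le\delta$ in $O(\delta^{-\gamma})$ calls in total, or in $O(\log(1/\delta))$ calls if $\gamma=0$. Return $y$ or $J(x-y)$ and apply Lemma 2.4. $\square$

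This bound is not sharp in $L_p$ for $p<2$. We improve it by smoothing $\phi$, as in [18]. The smoothing radius varies from point to point and is learned from the iterates, in the spirit of adaptive gradient methods [19].

**Theorem 4.2.** *Let $E$ be any $L_p$ space with $p\ne2$, and put $r=\max(p,2)$ and $s=\min(p,2)$. Then (8) holds with $\gamma=\gamma(r,s,2)$. Explicitly,*
$$\gamma=1-\frac2p\quad(p>2),\qquad\gamma=\frac1p-\frac p4\quad(p<2).$$

**Proof.** For $p>2$ this is Theorem 4.1. Let $p<2$. As in the preceding proof, it suffices to pass from $F(z_0)\le2\delta$ to $F(y_N)\le\delta$ with $N\lesssim\delta^{-\gamma}$, for all sufficiently small $\delta$.

*Smoothing.* For $b\ge0$, define
$$\psi_b(u)=\tfrac1p\big((u^2+b^2)^{p/2}-b^p\big).$$
This function is convex in $u$ and nonincreasing in $b$. It satisfies $\psi_0-b^p\le\psi_b\le\psi_0$ and $|\psi_b'(u)|\le|u|^{p-1}$. Also $\psi_b''(u)\le\min(b^{p-2},|u|^{p-2})$, and integrating twice gives
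$$D_{\psi_b}(u+d,u)\lesssim\min(b^{p-2}d^2,|d|^p)\lesssim(b+|d|)^{p-2}d^2.\tag{9}$$
For a parameter $0<\tau\le1/N$, use
$$m_k=\max(|z_0|,\dots,|z_{k-1}|),\qquad\phi_k(y)=\int\psi_{\tau m_k}(y-x).$$
These functions decrease with $k$, as Algorithm 3.2 requires.

With $d=z_k-z_{k-1}$, we have $\tau m_k+t_k|d|\ge\tau(|z_{k-1}|+|d|)$. Hence (9) and (6) give
$$S_kD_{\phi_k}(y_k,w_k)\lesssim a\tau^{p-2}\Delta_p(z_k,z_{k-1}).$$
Take $a=c\tau^{2-p}$, with $c$ so small that $\mathcal E_k\le-\frac12\Delta_p(z_k,z_{k-1})$. By Lemma 2.4, $\Delta_p(y^*,z_0)\le\rho$ for a known $\rho\asymp\delta^{p/2}$. Lemma 3.3 becomes
$$S_kF(y_k)+\Delta_p(y^*,z_k)+\frac12\sum_{j=1}^k\Delta_p(z_j,z_{j-1})\le\rho+S_k\tau^p\|m_k\|^p.\tag{10}$$

*Parameters.* Use Lemma 2.4 to fix a constant $M\ge2\|y^*\|^p+1$. Put $\tau=(\delta/2M)^{1/p}$, and let $N$ be the least integer with $S_N\ge2\rho/\delta$. Then
$$N\asymp\delta^{-\gamma},\qquad N\tau\asymp\delta^{p/4},\qquad\sqrt N\,\rho\asymp\delta^{(5p^2-4)/(8p)}.$$
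The last two quantities tend to zero with $\delta$. For small $\delta$ we thus have $\tau\le1/N$. We also have $N\ge2$, so $S_N\le4S_{N-1}\le8\rho/\delta$.

*Control of the smoothing radius.* We claim that $\|m_k\|^p\le M$ for $k\le N$. Lemma 3.5, applied to $z_0$ alone, gives this for $k=1$. If it holds for some $k<N$, the right side of (10) is at most $5\rho$ at all indices up to $k$. Lemma 3.5, with $10\rho$ in place of $\rho$, then gives
$$\|m_{k+1}\|^p\le2\|y^*\|^p+O(\sqrt N\,\rho)\le M$$
for small $\delta$. This proves the claim.

Finally, (10) yields $F(y_N)\le\rho/S_N+\delta/2\le\delta$. $\square$

## 5 Worst-case examples

We use the resisting oracle technique [20], with a cone that couples two blocks of variables. One block is a simplex, as in lower bounds for the Frank–Wolfe method [21], and it rewards spreading weight over many generators. The other is a chain, which penalizes the use of late generators. The chain dominates in the Bregman projection, while the simplex dominates in the metric projection.

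Each of the next two examples provides:

- a space $Y$, an exponent $\sigma$ and a class of *admissible* sequences $e_1,\dots,e_n$ in $Y$;
- a bounded linear map $\iota:\mathbb R\times Y\times Y\to E$ with a bounded left inverse $\pi=(\pi_0,\pi_1,\pi_2)$;
- a point $\bar x\in E$ with $\|\bar x\|\le2$.

**Example 5.1.** Let $E=L_p[0,1]$, $p\ne2$, with $r=\max(p,2)$, $s=\min(p,2)$ and $\sigma=2$. Identify $E$ isometrically with $L_p[0,1]\oplus_pL_p[0,1]$. Let $Y=\ell_2$, and call orthonormal sequences admissible. Let $G$ be the linear map sending the unit vectors of $Y$ to independent standard Gaussian variables on $[0,1]$. Put $\bar x=(1,1)$ and
$$\iota(t,u,v)=\begin{cases}(t+Gu,\ Gv),&p>2,\\(t+Gv,\ Gu),&p<2.\end{cases}$$
Since $G$ is also bounded into $L_q$, taking the mean and the Gaussian coefficients defines $\pi$.

**Example 5.2.** Let $1<s\le2\le p$ and $s<p$, with $r=p$ and $\sigma=s$. Put
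$$Y=\ell_s(\ell_2),\qquad E=(\mathbb R\oplus_sY)\oplus_p(\mathbb R\oplus_sY).$$
The space $\mathbb R\oplus_sY$ embeds isometrically in $L_s$, so $E$ is a $(p,s)$-space [22]. A sequence is admissible if $e_k$ is a unit vector in the $k$th summand of $Y$. Put $\iota(t,u,v)=((t,u),(0,v))$ and $\bar x=((1,0),(1,0))$, and let $\pi$ be the coordinate map.

In both examples $\|\sum u_ke_k\|^\sigma=\sum|u_k|^\sigma$. If $e_k^*$ denotes the inner product with $e_k$, then $\sum|e_k^*(u)|^\sigma\le\|u\|^\sigma$ for every $u\in Y$.

We say that $e_k$ is *hidden* from $\xi\in E^*$ if $\xi$ annihilates $\iota(0,e_k,0)$ and $\iota(0,0,e_k)$. It is hidden from $y\in E$ if $e_k^*(\pi_1y)=0$. These are linear conditions in an infinite-dimensional Hilbert space. Thus an admissible sequence can always be extended by a vector hidden from any given finite set.

**Lemma 5.3.** *In either example, let $y=\iota(t,u,v)$, where $t>0$ and $u=\sum u_ke_k$, $v=\sum v_ke_k$ are nonzero with nonnegative coefficients.*

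*(a) There are $\omega_1,\omega_2>0$ such that, for every $k$,*
$$\langle Jy,\iota(0,e_k,0)\rangle=\omega_1u_k^{\sigma-1},\qquad\langle Jy,\iota(0,0,e_k)\rangle=\omega_2v_k^{\sigma-1}.$$
*If $\|u\|\le2\alpha t$ and $\|v\|\le\beta t$, then $\omega_2\beta^\sigma/(\omega_1\alpha^\sigma)\lesssim\beta^r/\alpha^s$.*

*(b) Whenever either side is at most $1$,*
$$\|y-\bar x\|^p-1\asymp|t-1|^p+\|u\|^r+\|v\|^s.$$

*(c) If the right side in (b) is $O(\delta)$, then $\langle J(y-\bar x),\iota(0,0,e_k)\rangle=\omega_3v_k^{\sigma-1}$ for every $k$, where $\omega_3\gtrsim\delta^{1-\sigma/s}$.*

**Proof.** In Example 5.2, differentiation of the norm gives
$$\omega_1=(t^s+\|u\|^s)^{(p-s)/s}\ge t^{p-s},\qquad\omega_2=\|v\|^{p-s},\qquad\omega_3=(1+\|v\|^s)^{(p-s)/s}.$$
Also $\|y-\bar x\|^p=(|t-1|^s+\|u\|^s)^{p/s}+(1+\|v\|^s)^{p/s}$. All three assertions follow.

In Example 5.1, let $g$ be a standard Gaussian variable. For $t\in\mathbb R$ and $b>0$, put $\omega(t,b)=b^{-1}\mathbb E\big([t+bg]^{p-1}g\big)$. Subtracting $[t]^{p-1}\mathbb Eg=0$ and using (5), we obtain
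$$\omega(t,b)\asymp\mathbb E\big(g^2(|t|+b|g|)^{p-2}\big)\asymp(|t|+b)^{p-2}.\tag{11}$$
The variable $Ge_k-u_k\|u\|^{-2}Gu$ is centered and independent of $Gu$. Hence
$$\mathbb E\big([t+Gu]^{p-1}Ge_k\big)=\omega(t,\|u\|)u_k.$$
This gives the identities in (a) and (c). By (11), the coefficients satisfy
$$\begin{array}{llll}
\omega_1\gtrsim t^{p-2},&\omega_2\lesssim(\beta t)^{p-2},&\omega_3\gtrsim1&(p>2),\\[2pt]
\omega_1\gtrsim(\alpha t)^{p-2},&\omega_2\lesssim t^{p-2},&\omega_3\asymp(|t-1|+\|v\|)^{p-2}\gtrsim\delta^{1-2/p}&(p<2).
\end{array}$$
These prove (a) and (c).

For (b), note that $\mathbb E|t-1+bg|^p\asymp|t-1|^p+b^p$. Moreover, $\mathbb E|1+bg|^p-1=p\int_0^b\omega(1,\theta)\theta\,d\theta$ increases to infinity, and by (11) it is comparable to $b^2$ for bounded $b$. $\square$

For $\alpha,\beta>0$ and an admissible sequence of length $n$, define
$$h_k=n^{-1/\sigma}(2e_1+\dots+2e_{k-1}+e_k),\qquad f_k=\iota(1,\alpha h_k,\beta e_k).$$
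Let $\mathcal K_m$ be the convex cone generated by $f_1,\dots,f_m$. Note that $\|h_k\|\le2$.

**Lemma 5.4.** *There is a constant $c_1\in(0,1]$ with the following property. Let $n>N$ and $n\beta^r\le c_1\alpha^s$. Consider a deterministic method that makes at most $N$ Bregman projections onto an unknown cone and returns an element of $E$ or $E^*$. Then there is an admissible sequence for which $e_{N+1},\dots,e_n$ are hidden from the output on $\mathcal K_n$. The same holds if $f_n$ is replaced by $\iota(1,\alpha h_n,0)$.*

**Proof.** We first show that, for $m<n$,
$$e_m,\dots,e_n\text{ hidden from }Jw\quad\Longrightarrow\quad\Pi_{\mathcal K_n}w=\Pi_{\mathcal K_m}w.\tag{12}$$
Write $y=\Pi_{\mathcal K_m}w=\sum_{k\le m}\mu_kf_k=\iota(t,u,v)$, with $\mu_k\ge0$. The optimality conditions are
$$\langle Jy-Jw,y\rangle=0,\qquad\langle Jy-Jw,f_k\rangle\ge0\quad(k\le m).$$
Let $j>m$. The vector $f_j-f_m$ involves only $e_m,\dots,e_j$, so $\langle Jw,f_j-f_m\rangle=0$.

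If $y\ne0$, then $t=\sum\mu_k>0$, $\|u\|\le2\alpha t$ and $\|v\|\le\beta t$. Moreover $u_m=\alpha n^{-1/\sigma}\mu_m$ and $v_m=\beta\mu_m$, and all later coefficients vanish. Lemma 5.3(a) gives
$$\langle Jy,f_j-f_m\rangle=\mu_m^{\sigma-1}\Big(\frac{\omega_1\alpha^\sigma}{n}-\omega_2\beta^\sigma\Big)\ge0,$$
provided $c_1$ is small. If $y=0$, this pairing is zero. In both cases $\langle Jy-Jw,f_j\rangle\ge0$, so $y$ satisfies the optimality conditions for $\mathcal K_n$. This proves (12). The calculation is unchanged for the modified $f_n$.

Now run the method, padding it to exactly $N$ calls. At the $m$th query $w_m$, choose $e_m$ hidden from $Jw_1,\dots,Jw_m$ and answer $\Pi_{\mathcal K_m}w_m$. This answer involves only vectors already chosen. When the method stops, choose $e_{N+1},\dots,e_n$ hidden from every $Jw_m$ and from the output. By (12), all the answers are correct for $\mathcal K_n$. $\square$

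**Theorem 5.5.** *In Examples 5.1 and 5.2, with $\gamma=\gamma(r,s,\sigma)$,*
$$\mathcal N_{\rm met}(E,\varepsilon)\gtrsim\varepsilon^{-r\gamma},\qquad\mathcal N_{\rm dir}(E,\varepsilon)\gtrsim\varepsilon^{-s'\gamma}.$$
*These bounds hold even if $x=\bar x/2$ is fixed and $B=N_{\mathcal K}$ for a finitely generated cone $\mathcal K$.*

**Proof.** Such an operator belongs to $\mathcal B(E)$, and its resolvents do not depend on $\lambda$. By homogeneity we may work with $\bar x$.

Consider a method with $N\ge1$ calls. Put $n=\Lambda N$, where $\Lambda\ge3$ is a large integer constant, and set
$$\alpha=\delta^{1/r},\qquad\beta=n^{1-1/\sigma}\delta^{1/s}.$$
Choose $\delta$ so that $n\beta^r=c_1\alpha^s$. This equation reads $n^{1+r-r/\sigma}\delta^{r/s-s/r}=c_1$, so $\delta\asymp n^{-1/\gamma}$. Take the cone given by Lemma 5.4, and write
$$y^*=P_{\mathcal K_n}\bar x=\sum_{k=1}^n\mu_kf_k=\iota(t,u,v),\qquad\mu_k\ge0.$$

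The three components of the competitor $\frac1n\sum f_k$ are $1$, a vector of norm at most $2\delta^{1/r}$, and a vector of norm $\delta^{1/s}$. By Lemma 5.3(b) and the minimality of $y^*$,
$$|t-1|^p+\|u\|^r+\|v\|^s\lesssim\delta,$$
with a constant independent of $\Lambda$. In particular $\|\mu\|_\sigma=\|v\|/\beta\lesssim n^{1/\sigma-1}$. Hölder's inequality gives $\sum_{k\le2N}\mu_k\lesssim\Lambda^{1/\sigma-1}$. Fix $\Lambda$ so large that this sum is at most $1/4$ and $t\ge3/4$. Then
$$\sum_{k>2N}\mu_k\ge\frac12.\tag{13}$$

Suppose that the method returns $\hat y\in E$. By (13), $u_j\ge\alpha n^{-1/\sigma}$ for $N<j\le2N$. The corresponding vectors $e_j$ are hidden from $\hat y$, so
$$\|\hat y-y^*\|\gtrsim\alpha(N/n)^{1/\sigma}\asymp N^{-1/(r\gamma)}.$$

Suppose instead that it returns $\hat\xi\in E^*$. Put $v'=\sum_{k>N}v_ke_k$. By (13) and Hölder's inequality, $\|v'\|\ge\delta^{1/s}/2$. The output annihilates $\iota(0,0,v')$. Testing on this vector and using Lemma 5.3(c), we get
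$$\|\hat\xi-J(\bar x-y^*)\|\gtrsim\omega_3\|v'\|^{\sigma-1}\gtrsim\delta^{1-1/s}\asymp N^{-1/(s'\gamma)}.\qquad\square$$

**Corollary 5.6.** *(a) For $E=L_p[0,1]$, $p\ne2$, the numbers $\mathcal N_{\rm met}$ and $\mathcal N_{\rm res}$ have order $\varepsilon^{-\nu}$, with the exponents in the table of Section 1. Both lower bounds hold for projections onto cones.*

*(b) Let $1<s\le2\le p$ and $s<p$. Every $p$-uniformly convex, $s$-uniformly smooth space satisfies*
$$\mathcal N_{\rm met}(E,\varepsilon)\lesssim\varepsilon^{-(p^2-s^2)/(ps-p+s)},$$
*and the space of Example 5.2 attains this order.*

*(c) Every $p$-uniformly convex smooth space satisfies $\mathcal N_{\rm met}(E,\varepsilon)\lesssim\varepsilon^{-(p^2-1)}$. No smaller exponent holds for all such spaces, even if they are required to be uniformly smooth.*

**Proof.** In (a), Theorems 4.2 and 5.5 match. They give the first row of the table. They also show that $\mathcal N_{\rm dir}(L_q,\varepsilon)$ has exponent $2(q-2)/q$ for $q>2$ and $(4-q^2)/(4(q-1))$ for $q<2$. Lemma 2.3 and the substitution $q=p/(p-1)$ give the second row. The inverse of $N_{\mathcal K}$ is the normal cone operator of the polar cone $\mathcal K^\circ$, so these hard instances are again cones.

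Part (b) follows from Theorems 4.1 and 5.5. For (c), use Theorem 4.1 with $s=1$, and let $s\downarrow1$ in (b). $\square$

A split problem might be solvable without converting any resolvent. The last theorem shows that the choice of resolvent still affects its complexity.

Consider split feasibility problems with $\|A\|\le1$ and a solution of norm at most $1$. The task is to find $x$ with
$$\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q)\le\varepsilon.$$
One of the two spaces is $\ell_2$. The set in that space and the operator $A$ are known. We count the projections onto the other set made by a deterministic method in the worst case.

**Theorem 5.7.** *Let $p>2$.*

*(a) For $E_1=\ell_2$ and $E_2=L_p[0,1]$, the task takes $O(\varepsilon^{-1})$ metric projections onto $Q$, but $\Theta(\varepsilon^{-2p/(p+2)})$ Bregman projections with exponent $p$.*

*(b) For $E_1=L_q[0,1]$ and $E_2=\ell_2$, it takes $O(\varepsilon^{-1})$ Bregman projections onto $C$ with exponent $2$, but $\Theta(\varepsilon^{-2p/(p+2)})$ metric projections.*

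In each part the exponent of the Bregman projection is the convexity exponent of the space, as in [4].

**Proof.** *Upper bounds.* In an $s$-uniformly smooth space, Lemma 2.1 gives
$$\operatorname{dist}(y+d,Q)^s\le\|y+d-P_Qy\|^s\le\operatorname{dist}(y,Q)^s+s\langle J_s(y-P_Qy),d\rangle+O(\|d\|^s).$$
Thus the convex function $\operatorname{dist}(\cdot,Q)^s$ is differentiable, its gradient costs one metric projection, and its Bregman distance is $O(\|d\|^s)$.

Apply Lemma 3.4 from $z_0=0$, with duality exponent $r$ and the following data.

| Case | $E$ | $B$ | $\phi$ | $(r,s)$ |
|---|---|---|---|---|
| (a), metric | $\ell_2$ | $N_C$ | $\operatorname{dist}(Ax,Q)^2$ | $(2,2)$ |
| (a), Bregman | $\ell_2\oplus_pL_p$ | $N_{C\times Q}$ | $\lVert Ax-y\rVert^2$ | $(p,2)$ |
| (b), Bregman | $L_q$ | $N_C$ | $\operatorname{dist}(Ax,Q)^2$ | $(2,2)$ |
| (b), metric | $L_q$ | $0$ | $\operatorname{dist}(x,C)^q+\operatorname{dist}(Ax,Q)^q$ | $(2,q)$ |

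Each step uses one projection onto the unknown set; in the second row the Bregman projection acts componentwise. A solution of the split problem provides $y^*$ with $F=\phi$. Also $y_N\in\operatorname{dom}B$, since $t_1=1$. The residual is therefore $O(N^{-\kappa})$. In the first and third rows $\kappa=1$, and in the other two $\kappa=\frac12+\frac1p$.

*Lower bounds.* Use Example 5.1 with $n=2N+1$, $\alpha=1$ and $\beta=(c_1/n)^{1/p}$. Put
$$\theta=\beta/\sqrt n\asymp N^{-1/2-1/p}.$$
We show that $N$ calls leave a residual $\varepsilon\gtrsim\theta$. The operators and solutions below have bounded norms, so normalizing them changes only constants.

For (a), let $E_1=\mathbb R\oplus_2Y$, $A(t,u)=\iota(t,u,0)$ and $C=\{t=1\}$. Let $Q=\mathcal K_n$, with the modified last generator. Then $(1,h_n)$ is a solution. Apply Lemma 5.4 to $A\hat x$, where $\hat x$ is the output of the method.

If the residual is $\varepsilon$, some $\sum\mu_kf_k\in Q$ lies within $\varepsilon$ of $A\hat x$. Applying $\pi_0$, $\pi_1$ and $\pi_2$ gives, respectively,
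$$\Big|\sum_k\mu_k-1\Big|\lesssim\varepsilon,\qquad\mu_n\sqrt{N/n}\lesssim\varepsilon,\qquad\beta\Big(\sum_{k<n}\mu_k^2\Big)^{1/2}\lesssim\varepsilon.$$
The middle estimate uses the hidden vectors $e_{N+1},\dots,e_{2N}$. Together these give $1\lesssim\varepsilon\sqrt n/\beta$, as required.

For (b), regard $L_q$ as the dual of $L_p$. Let $A\xi\in\mathbb R\oplus_2Y$ represent the functional $(t,u)\mapsto\langle\xi,\iota(t,u,0)\rangle$. With the unmodified generators, put
$$Q=\{0\},\qquad C=\{\xi:\langle\xi,f_k\rangle\le-\theta\text{ for all }k\}=\mathcal K_n^\circ-\theta\pi_0.$$
The functional $-n^{-1/2}\sum_ke_k^*\circ\pi_2$ is a solution. By (7), each metric projection onto $C$ is obtained from one Bregman projection onto $\mathcal K_n$. By Lemma 5.4 we can therefore hide $e_n$ from the output $\hat\xi$. Then
$$-3\|A\hat\xi\|\le\langle A\hat\xi,(1,h_n)\rangle=\langle\hat\xi,f_n\rangle\le-\theta+\|f_n\|\operatorname{dist}(\hat\xi,C).$$
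Since $\|f_n\|\lesssim1$, the residual is at least a constant multiple of $\theta$. $\square$

## 6 Discussion

- (i) Theorem 3.1 shows that Lemma 3.3 and Theorem 4.1 of [4] do not hold as stated. The experiments in [4] use Hilbert spaces with $p=2$, where (3) is valid, so they could not reveal the difficulty.
- (ii) Bregman resolvents still give valid cuts. If $y=\operatorname{Res}^{\lambda B_2}Aw$, every solution $x$ of (1) satisfies $\langle JAw-Jy,Ax-y\rangle\le0$. In the setting of Theorem 5.7(a), however, no deterministic use of these resolvents attains the worst-case rate available with metric ones. This covers every choice of inertia, step sizes and stored half-spaces.
- (iii) The lower bounds use infinite-dimensional spaces and cones whose number of generators grows as $\varepsilon$ decreases. We claim no lower bounds in a fixed finite dimension or for randomized methods. The parameters of Algorithm 3.2 depend on the convexity and smoothness constants of the space.

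## 7 Conclusion

In $L_p[0,1]$, $p\ne2$, each of the two resolvents can be approximated from the other at polynomial cost, and we have found the sharp deterministic order in both directions. A restarted inertial method attains these orders, and a single family of cones shows that they cannot be improved. The same construction gives the optimal exponent for computing metric resolvents in $p$-uniformly convex smooth spaces. It also shows that neither projection is uniformly better for split feasibility. Whether randomization lowers any of these exponents remains open.
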